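\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\NN}{\mathsf{NN}}
\newcommand{\bk}{{\mathbf k}}
\newcommand{\bl}{{\mathbf l}}
\newcommand{\cO}{\mathcal O}
\newcommand{\cL}{\mathcal L}
\newcommand{\gelu}{\mathrm{GELU}}
\newcommand{\relu}{\mathrm{ReLU}}
\newcommand{\dist}{\operatorname{dist}}

\newtheorem{Th}{Theorem}[section]
\newtheorem{Lem}[Th]{Lemma}
\newtheorem{Def}[Th]{Definition}
\newtheorem{Co}[Th]{Corollary}

\title{The Cost of Approximating Derivatives with Feedforward GELU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We compare the size of a neural network that approximates the values of a given function of $d$
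variables with the size of one that also approximates its derivatives up to order $m$.
First, we convert every network of the former kind into a GELU network of the latter kind.
In fixed dimension this costs a constant factor and an additive logarithm.
If the values have approximators of polynomial size, then $m$ derivatives cost $d^{\cO(m)}$.
Second, we show that this exponent has the right order at any depth, provided that exponentially
hard one-way functions exist.
There are polynomials whose derivatives are all bounded by one and are separately approximable at
polynomial cost, while simultaneous approximation to constant accuracy costs $(d/m)^{\Omega(m)}$.
For $m$ proportional to $d$, the gap is exponential.
Third, we prove a separation at bounded depth with no assumption and no bound on the weights.
For an explicit polynomial, three hidden layers and $\cO(d^3\eps^{-2}\log(d/\eps))$ weights suffice
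for the values, whereas the optimal size for $m$ derivatives with $D$ hidden layers is
$d^{\Theta(m^{1/(2^D-1)})}$.
\end{abstract}

\tableofcontents

\section{Introduction}

We study how much a neural network must grow when it has to approximate the derivatives of a function
along with its values.
Such approximation is needed in the analysis of physics-informed networks and diffusion models, and
many upper bounds are known \citep{GR21,DLM21,HY22,BNPS23}.
Each of them comes from a construction made for one function or one smoothness class.
\citet{YP25} rebuild the ReLU approximators of the exponential function and of division with the
GELU activation, so that the derivatives are accurate on the domain and bounded on the whole space.
They observe that the networks grow in the process, from $\log^2(1/\eps)$ to $\log^4(1/\eps)$ weights
for the exponential.
\citet{YH25} explain why the neuron-by-neuron simulation of ReLU networks due to \citet{ZLZ24}
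does not control derivatives, and they also construct their networks anew.
These works leave open whether derivatives really are more expensive than values.

We show that the answer depends on the dimension $d$ and on the order $m$.
Theorem \ref{th:transfer} takes an arbitrary network that approximates a function $f \in C^r$ within
$\eps$ and returns a GELU network that approximates its derivatives of order $k$ within
$\cO(\eps^{1-k/r})$, for all $k \leq r$.
In fixed dimension the size grows by a constant factor and an additive term $\cO(\log(1/\eps))$.
Thus every approximation result for the values of a smooth function has a counterpart in Sobolev norms.
In high dimension, approximators of polynomial size turn into approximators of size $d^{\cO(m)}$.
Theorem \ref{th:owf} gives a matching lower bound $(d/m)^{\Omega(m)}$ for networks of any depth.
It is conditional on the existence of exponentially hard one-way functions.
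Theorem \ref{th:depth} is unconditional. It shows that at every fixed depth the exponent of $d$ must
tend to infinity with $m$, and it finds the order of this exponent for an explicit target.

Lower bounds obtained by counting parameters or from metric entropy concern the worst function in a
large class. Our targets have short descriptions and cheap values, so other arguments are needed.
The main one is that the derivatives of order $m$ of a network form a tensor whose Fourier transform
can be evaluated by a small circuit.
For a suitable target, this Fourier transform reveals preimages under a one-way function.
At bounded depth we use instead the rank method of \citet{LST21} for arithmetic circuits.
The closest earlier results for networks are those of \citet{LTR17} and \citet{RT18}, who derive
lower bounds from Taylor expansions for one hidden layer.
\citet{RWL26} treat every constant depth, with weight norms restricted to a small power of $d$.
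For the values of efficiently computable Lipschitz functions, \citet{VRPS21} show that
superpolynomial lower bounds for ReLU networks of depth four or more would settle open problems on
threshold circuits.

\medskip
\noindent
\textbf{Paper structure.}\quad
Section \ref{sec:prelim} contains the definitions.
Section \ref{sec:main} states the results and gives the main arguments.
Appendix \ref{app:deferred} completes the proofs, and Appendix \ref{app:aux} collects auxiliary facts.

\medskip
\noindent
\textbf{Notation.}\quad
Bold letters denote multi-indices, $|\bk|$ is the sum of the entries of $\bk$, and $\partial^\bk$ is
the corresponding partial derivative.
We write $[m] = \{1, \dots, m\}$, $t_+ = \relu(t) = \max\{t, 0\}$ and $\log t = \ln \max\{t, e\}$.
The letter $C$ denotes absolute constants, and $C_r$ denotes constants that depend only on $r$.
Both may change from line to line.
The relation $f \lesssim g$ means $f = \cO(g)$.
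Binary strings are treated as vectors over $\mathbb F_2$, and $\E_u$ is the mean over a uniform
string $u$.

\section{Preliminaries and notations}
\label{sec:prelim}

\noindent
\textbf{Norms and smoothness spaces.}\quad
For a convex body $\Omega \subset \R^d$, the norm of $L^p(\Omega)$ is taken with respect to the
uniform probability measure. We put
\[
  |f|_{W^{k,p}(\Omega)} = \max_{|\bk| = k} \|\partial^\bk f\|_{L^p(\Omega)},
  \qquad
  \|f\|_{W^{m,p}(\Omega)} = \max_{0 \leq k \leq m} |f|_{W^{k,p}(\Omega)} .
\]
For $p = \infty$ we use the same notation on unbounded sets.

\medskip
\noindent
\textbf{Neural networks.}\quad
Let $\gelu(t) = t\,\Phi(t)$, where $\Phi$ is the standard Gaussian distribution function.
A network of depth $L$ is a map $T_L \circ \sigma \circ T_{L-1} \circ \dots \circ \sigma \circ T_1$,
where the maps $T_j$ are affine and the activation $\sigma$ acts on each coordinate.
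It has $L - 1$ hidden layers.
Its size is the number of non-zero weights, biases included.
For $S, B \geq 1$, the class $\NN(L, S, B)$ consists of the GELU networks of depth at most $L$ and size
at most $S$ whose weights lie in $[-B, B]$.
We do not record the width, because at most $S$ neurons affect the output.
A network with a zero weight matrix is constant, so we may always assume that $L \leq S$.

It is convenient to describe constructions by more general objects.
A \emph{scheme} of depth $D$ consists of nodes arranged in layers $0, \dots, D$.
The nodes of layer $0$, called inputs, are functions of $x$.
Every other node has the form $G(z_1, \dots, z_q)$, where $G$ is a function, called the gate, and
$z_1, \dots, z_q$ are affine functions of the nodes of the previous layer.
The output is an affine function of the last layer.
The identity gate is regarded as a product with one factor.

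\medskip
\noindent
\textbf{One-way functions.}\quad
Boolean circuits have gates with at most two inputs, and the size of a circuit is its number of gates.
A circuit \emph{inverts} $H : \{0,1\}^N \to \{0,1\}^N$ with probability $\delta$ if, given $H(v)$ for
a uniform $v$, it returns a preimage of $H(v)$ with probability at least $\delta$.

\begin{Def}[exponentially hard one-way function]
A sequence $H_N : \{0,1\}^N \to \{0,1\}^N$ with circuits of size $N^{\cO(1)}$ is an exponentially
hard one-way function if there is $\gamma > 0$ such that, for all large $N$, no circuit of size at
most $2^{\gamma N}$ inverts $H_N$ with probability $N^{-2}$.
\end{Def}

The existence of such functions is a common assumption in cryptography.
We use it only in Theorem \ref{th:owf}.

\section{Main results}
\label{sec:main}

Subsection \ref{sub:transfer} contains the upper bound.
Subsection \ref{sub:poly} introduces the target functions for the lower bounds.
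Subsections \ref{sub:owf} and \ref{sub:depth} treat arbitrary and bounded depth, respectively.

\subsection{From values to derivatives}
\label{sub:transfer}

In the following theorem nothing is assumed about the derivatives of the given network $g$.

\begin{Th}[conversion into a simultaneous approximator]
\label{th:transfer}
Let $r \geq 2$ and $\ell \geq 1$ be integers, $p \in [1, \infty]$ and $\eps \in (0, 1)$.
Let $\Omega \subseteq [0,1]^d$ be a convex body that contains a cube $x^\circ + [-1/R, 1/R]^d$.
Suppose that $f \in C^r(\Omega)$ and $g \in \NN(L, S, B)$ satisfy
$\|f\|_{W^{r,\infty}(\Omega)} \leq 1$ and $\|f - g\|_{L^p(\Omega)} \leq \eps$.
Then there exists $\varphi \in \NN(L', S', B')$ such that
\[
  |f - \varphi|_{W^{k,p}(\Omega)} \leq C_r (dR)^{Cr} \eps^{1 - k/r}
  \quad \text{for all } 0 \leq k \leq r .
\]
Its configuration satisfies
\begin{equation}
\label{eq:cfg}
  L' \leq L + 2\ell + C, \qquad
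  S' \leq C_r d^r \big(S + \ell\,\eps^{-1/\ell}\big), \qquad
  \log B' \leq C_r (L + \ell)^3 \log(dSB/\eps) .
\end{equation}
\end{Th}

\begin{proof}
We evaluate $g$ only at points that are locally constant functions of $x$, so that its derivatives
never appear. Put
\[
  h = \eps^{1/r}, \qquad \lambda = rRh, \qquad \tau = \frac{h}{10(d+1)} .
\]
If $\lambda > 1/(2d)$, then $\eps \geq (2rRd)^{-r}$ and we can take $\varphi = 0$.
So let $\lambda \leq 1/(2d)$. In particular, $h \leq 1/8$.

\medskip
\noindent
\textbf{Step 1: a partition of unity with $d+1$ terms.}\quad
Let $\beta$ be the distribution function of the mean of $r+1$ independent uniform variables on $[0,1]$.
It vanishes for $t \leq 0$, equals $1$ for $t \geq 1$ and belongs to $W^{r+1,\infty}(\R)$.
It is a linear combination of the functions $((r+1)t - i)_+^{r+1}$, $0 \leq i \leq r+1$.
Define
\[
  \Lambda(t) = \dist(t, 2h\Z), \qquad
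  b(t) = \beta\big(4 - \Lambda(t)/\tau\big) + \beta\big(4 - (h - \Lambda(t))/\tau\big) .
\]
Then $b(t) = 1$ if $\dist(t, h\Z) \leq 3\tau$, and $b(t) = 0$ if $\dist(t, h\Z) \geq 4\tau$.
Hence $b \in C^r(\R)$ and $|b^{(k)}| \leq C_r \tau^{-k}$ for $k \leq r$.
Let $\xi \in [0, 2h]^d$ be a shift, to be chosen in Step 3.
For $0 \leq j \leq d$ put $o_j = \xi + 10 j \tau (1, \dots, 1)$ and
\[
  \omega_j(x) = \beta\Big(1 - \sum_{i=1}^d b(x_i + o_{j,i})\Big), \qquad
  \psi_j = \beta(\omega_0 + \dots + \omega_j) - \beta(\omega_0 + \dots + \omega_{j-1}) .
\]
For fixed $i$, the numbers $x_i + o_{j,i}$ are spaced $10\tau$ apart modulo $h$, so $b$ is non-zero at
no more than one of them.
There are $d$ coordinates and $d+1$ shifts, and therefore $\omega_j(x) = 1$ for some $j$.
This fact and the chain rule give
\begin{equation}
\label{eq:pou}
  \sum_{j=0}^d \psi_j = 1, \qquad |\partial^\bk \psi_j| \leq C_r (d^2/h)^{|\bk|}
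  \quad \text{for } |\bk| \leq r .
\end{equation}
Call $j$ \emph{safe} at $x$ if all coordinates of $x + o_j$ are at distance at least $2\tau$ from $h\Z$.
If $j$ is not safe at $x$, then $\omega_j$ and $\psi_j$ vanish near $x$.

\medskip
\noindent
\textbf{Step 2: local interpolation.}\quad
Let $\bar\rho(t) \in [-h, h)$ be the residue of $t$ modulo $2h$, and let
\[
  \rho(t) = \Lambda(t)\,\big(\Lambda(t + \tau) - \Lambda(t)\big)/\tau .
\]
These two functions agree when $\dist(t, h\Z) > \tau$. We apply them to vectors coordinatewise.
With $\Delta_h^\bl$ denoting the forward difference of order $\bl$ and step $h$, define
\begin{gather*}
  z_j(x) = (1 - \lambda)\big(x - \rho(x + o_j)\big) + \lambda x^\circ, \\
  p_j(x) = \sum_{|\bl| < r} (\Delta_h^\bl g)(z_j(x)) \prod_{i=1}^d \binom{(x_i - z_{j,i}(x))/h}{l_i},
  \qquad
  \varphi^* = \sum_{j=0}^d \psi_j\, p_j .
\end{gather*}
Fix an interior point $x$ of $\Omega$ and an index $j$ that is safe at $x$.
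Then $z_j$ is constant near $x$, and there $p_j$ is the Newton interpolation polynomial of $g$ at the
points
\[
  \nu_{j,\bl}(x) = (1 - \lambda)\big(x - \bar\rho(x + o_j)\big) + \lambda x^\circ + h\bl,
  \qquad |\bl| < r .
\]
Whether or not $j$ is safe, $\nu_{j,\bl}(x) = (1 - \lambda)x + \lambda x'$ with
$\|x' - x^\circ\|_\infty \leq rh/\lambda = 1/R$.
So this point lies in $\Omega$, and $\|\nu_{j,\bl}(x) - x\|_\infty \leq \lambda$. Put
\[
  E(x) = \sum_{j=0}^d \sum_{|\bl| < r} \big|(f - g)(\nu_{j,\bl}(x))\big| .
\]
Let $T$ be the Taylor polynomial of $f$ at $x$ of degree $r - 1$.
At the interpolation points we have $|g - T| \leq E(x) + (d\lambda)^r = E(x) + (rRd)^r \eps$.
Newton's formula reproduces $T$, it has at most $C_r d^{r-1}$ terms, and
$|x_i - z_{j,i}(x)|/h \leq rR$. Hence
\[
  |\partial^\bk (p_j - T)(x)| \leq C_r (dR)^{Cr} h^{-|\bk|} \big(E(x) + \eps\big),
  \qquad |\bk| \leq r .
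\]
The number $|\partial^\bk (T - f)(x)|$ is zero for $|\bk| < r$ and at most $1 = \eps h^{-r}$ for
$|\bk| = r$.
Near $x$, the difference $\varphi^* - f$ is the sum of $\psi_j (p_j - f)$ over the safe indices.
The Leibniz rule and \eqref{eq:pou} now yield
\begin{equation}
\label{eq:pointwise}
  |\partial^\bk (\varphi^* - f)(x)| \leq C_r (dR)^{Cr} h^{-|\bk|} \big(E(x) + \eps\big),
  \qquad |\bk| \leq r .
\end{equation}

\medskip
\noindent
\textbf{Step 3: choosing the shift.}\quad
If $p = \infty$, then $E \leq C_r d^r \eps$ for every $\xi$.
If $p < \infty$, let $\xi$ be uniform on $[0, 2h]^d$.
For each $x$, the vector $\bar\rho(x + o_j)$ is then uniform on $[-h, h)^d$.
Fubini's theorem and a change of variables give
\[
  \E_\xi \big\|(f - g) \circ \nu_{j,\bl}\big\|_{L^p(\Omega)}^p
  \leq (1 - \lambda)^{-d} \eps^p \leq 2\eps^p .
\]
So in both cases there is $\xi$ with $\|E\|_{L^p(\Omega)} \leq C_r d^r \eps$.
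By \eqref{eq:pointwise}, the function $\varphi^*$ then satisfies the required error bounds.

\medskip
\noindent
\textbf{Step 4: passing to a GELU network.}\quad
In Appendix \ref{app:realize} we construct a GELU network $\varphi$ with configuration
\eqref{eq:cfg} and $\|\varphi - \varphi^*\|_{W^{r,\infty}(\Omega)} \leq 2\eps$.
The theorem follows by the triangle inequality.
\end{proof}

Shifted grids go back to work on superpositions \citep{Ostrand65}, and local polynomials on a grid are
the usual tool for smoothness classes \citep{HY22,YH25}.
Finite differences of given networks were used by \citet{DM22} in the time variable.
The point of Theorem \ref{th:transfer} is that it applies to each function and each network
separately, with polynomial dependence on $d$.
Its exponent $1 - k/r$ cannot be improved by any procedure that sees only $g$, as the example
$g = 0$, $f = \pm\eps \sin(\eps^{-1/r} x_1)$ shows.

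With $\ell = \lceil \log(1/\eps) \rceil$ the size is at most $C_r d^r (S + \log(1/\eps))$.
With a constant $\ell$ the depth grows only by a constant.
By Lemma \ref{lem:gelu}(iv), the theorem also applies to ReLU networks $g$, with one more factor $L$
in the bound on $\log B'$.
As in \citet{YP25}, clipping the input gives bounds on the whole space.

\begin{Co}[globally bounded derivatives]
\label{co:global}
In Theorem \ref{th:transfer}, let $\Omega = [0,1]^d$ and $p = \infty$.
Then there exists a GELU network $\varphi$ with configuration \eqref{eq:cfg} such that
\begin{align*}
  (i) &\quad |f - \varphi|_{W^{k,\infty}([1/4,\,3/4]^d)} \leq C_r d^{Cr} \eps^{1 - k/r}
        \quad \text{for all } 0 \leq k \leq r, \\
  (ii) &\quad \|\varphi\|_{W^{r,\infty}(\R^d)} \leq C_r d^{Cr} .
\end{align*}
\end{Co}

The proof is in Appendix \ref{app:global}.
For example, on a fixed interval the ReLU approximators of the exponential of size
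$\cO(\log^2(1/\eps))$ become GELU approximators in $W^{m,\infty}$ of size $C_m \log^2(1/\eps)$.
Unlike the global bound in \citet[Lemma 3.11]{YP25}, bound $(ii)$ does not grow as $\eps \to 0$.

Now let $d$ be large. Suppose that $R \leq 2d$, that $\|f\|_{W^{2m,\infty}(\Omega)} \leq 1$, and that
for every $\eps$ the function $f$ has a uniform approximator with $S \log B \leq (d/\eps)^{\cO(1)}$.
Theorem \ref{th:transfer} with $r = 2m$, $\ell = 1$ and $\eps = (C_m d^{Cm})^{-1}$ gives a network with
\begin{equation}
\label{eq:upper}
  \|f - \varphi\|_{W^{m,\infty}(\Omega)} \leq 1/4, \qquad S' \log B' \leq C_m d^{\cO(m)} .
\end{equation}
The rest of the paper concerns the exponent in \eqref{eq:upper}.

\subsection{Polynomials with cheap values}
\label{sub:poly}

Fix block lengths $n_1, \dots, n_m \in \N$, and put $n = \sum_i n_i$ and $d = \sum_i 2^{n_i}$.
We split a string $a \in \{0,1\}^n$ into blocks $a_i \in \{0,1\}^{n_i}$ and write the coordinates of
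$x \in \R^d$ as $x_{i,a_i}$.
For $F : \{0,1\}^n \to \{-1, 1\}$ define
\[
  P_F(x) = \sum_{a} F(a) \prod_{i=1}^m x_{i,a_i}, \qquad
  \Sigma = \Big\{ x \in [0,1]^d : \sum_{a_i} x_{i,a_i} \leq 1 \text{ for all } i \in [m] \Big\} .
\]
The convex body $\Sigma$ contains $[0, 1/d]^d$, and $|P_F| \leq 1$ on $\Sigma$.
Since $P_F$ is linear in each block, differentiation in $x_{i,a_i}$ amounts to replacing block $i$ by
a basis vector.
So every partial derivative of $P_F$ at a point of $\Sigma$ is either zero or a value of $P_F$ on
$\Sigma$.
In particular, $\|P_F\|_{W^{r,\infty}(\Sigma)} \leq 1$ for all $r$, and a network that approximates the
values of $P_F$ approximates any single derivative once some of its inputs are fixed.

\begin{Lem}[approximation of the values]
\label{lem:values}
Let $F$ be computed by a Boolean circuit of size $s \geq 1$, and let $\eps \in (0,1)$.
Then there exists $g \in \NN(L, S, B)$ with $\|g - P_F\|_{L^\infty(\Sigma)} \leq \eps$ and
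\[
  L \lesssim s, \qquad S \lesssim (d + s)^2 d\,\eps^{-2} \log(d/\eps), \qquad
  \log B \lesssim s \log(ds/\eps) .
\]
If $F(a) = (-1)^{\langle u, v \rangle}$, where $u$ and $v$ are formed by two disjoint sets of bits of
$a$, then one can take three hidden layers, $S \lesssim d^3 \eps^{-2} \log(d/\eps)$ and
$\log B \lesssim \log(d/\eps)$.
\end{Lem}

The proof, given in Appendix \ref{app:values}, writes $P_F(x)$ as an expectation and samples it.
For the lower bounds, let $\partial_a = \partial^m / \partial x_{1,a_1} \cdots \partial x_{m,a_m}$,
so that $\partial_a P_F = F(a)$ everywhere.

\begin{Def}
\label{def:rep}
A function $\varphi \in C^m(\R^d)$ \emph{reproduces} $F$ if there is a probability measure $\mu$ on
$\R^d$ such that $\|\partial_a \varphi - F(a)\|_{L^2(\mu)} \leq 1/4$ for all $a \in \{0,1\}^n$.
\end{Def}

This holds if $\|\varphi - P_F\|_{W^{m,p}(\Sigma)} \leq 1/4$ for some $p \geq 2$, or if the
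derivatives are this accurate at a single point.
A network that reproduces $F$ depends on all variables, so its size satisfies
$S \geq d \geq n \geq m$.
By the next lemma, our lower bounds also apply to uniform approximators that are merely required to
have bounded derivatives.

\begin{Lem}[smooth uniform approximators]
Let $M \geq 1$ and $\varphi \in C^{m+1}(\R^d)$.
If $|\varphi|_{W^{m+1,\infty}(\Sigma)} \leq M$ and
$\|\varphi - P_F\|_{L^\infty(\Sigma)} \leq (16mM)^{-m}/8$, then $\varphi$ reproduces $F$.
\end{Lem}

\begin{proof}
Take the mixed difference quotient at the origin in the variables $x_{1,a_1}, \dots, x_{m,a_m}$ with
step $t = 1/(8mM)$. For $P_F$ it equals $F(a)$.
For $\varphi$ it is the mean of $\partial_a \varphi$ over an $m$-dimensional cube of side $t$ in
$\Sigma$, and so it is within $mMt = 1/8$ of $\partial_a \varphi(0)$.
The two quotients differ by at most $(2/t)^m \|\varphi - P_F\|_{L^\infty(\Sigma)} \leq 1/8$.
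\end{proof}

\subsection{Lower bound for networks of arbitrary depth}
\label{sub:owf}

In this subsection all blocks have length $k$. Thus $n = mk$, $d = m2^k$ and $2^n = (d/m)^m$.

\begin{Th}[the cost of derivatives at any depth]
\label{th:owf}
Assume that an exponentially hard one-way function exists.
Then there are constants $c_0, C_0, k_0 > 0$ such that, for all integers $m \geq 1$ and $k \geq k_0$,
some $F : \{0,1\}^{mk} \to \{-1, 1\}$ has the following properties.
\begin{itemize}
\item[(i)] For every $\eps \in (0,1)$ there is $g \in \NN(L, S, B)$ with
$\|g - P_F\|_{L^\infty(\Sigma)} \leq \eps$ and $S \log B \leq (d/\eps)^{C_0}$.
\item[(ii)] If $\varphi \in \NN(L, S, B)$ reproduces $F$, then $S \log B \geq (d/m)^{c_0 m}$.
\end{itemize}
\end{Th}

For fixed $m$ and growing $d$, this matches \eqref{eq:upper} up to a constant factor in the exponent.
For fixed $k$ and growing $m$, it gives $S \log B \geq 2^{\Omega(d)}$.
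The theorem follows from an unconditional reduction.

\begin{Lem}[inversion from derivatives]
\label{lem:invert}
Let $n = mk \geq 3$ and $N = \lfloor n/3 \rfloor$, and let $H : \{0,1\}^N \to \{0,1\}^N$ have a circuit
of size $s \geq 1$.
Then there is $F : \{0,1\}^n \to \{-1,1\}$ with a circuit of size $\cO(s + n^2)$ such that the
following holds.
If $\varphi \in \NN(L, S, B)$ reproduces $F$, then a circuit of size $4^m (sS \log B)^C$ inverts $H$
with probability $1/(32(N+1))$.
\end{Lem}

The reduction uses the network only through the next statement, which is proved in
Appendix \ref{app:autodiff}.

\begin{Lem}[computing directional derivatives]
\label{lem:autodiff}
Let $\varphi \in \NN(L, S, B)$ with $S \geq \max\{m, d, 2\}$, and let $x^* \in \R^d$.
There is a Boolean circuit of size $4^m (S \log B)^C$ that takes
$\chi_1, \dots, \chi_m \in \{-1, 0, 1\}^d$ and computes
\[
  \partial_{t_1} \cdots \partial_{t_m} \varphi(x^* + t_1 \chi_1 + \dots + t_m \chi_m)\big|_{t = 0}
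\]
with error at most $1/8$.
\end{Lem}

\begin{proof}[Proof of Lemma \ref{lem:invert}]
\textbf{Step 1: the function $F$.}\quad
We first make $H$ injective on a large set by hashing, as in \citet{HILL99}.
Choose $j \in \{0, \dots, N\}$ such that the set
\[
  V = \big\{ v : 2^{j-1} < |H^{-1}(H(v))| \leq 2^j \big\}
\]
has at least $2^N/(N+1)$ elements.
For $A \in \mathbb F_2^{j \times N}$ let $\widetilde H(v) = (H(v), Av, 0) \in \{0,1\}^{n-N}$, where the
zeros pad the string to the required length.
For a uniform $A$, the expected number of pairs $(v, v') \in V^2$ with
$\widetilde H(v) = \widetilde H(v')$ is at most $2|V|$. Fix $A$ with at most this many pairs.
By the Cauchy--Schwarz inequality, $\widetilde H$ takes at least $|V|/2$ values on $V$.
So it is injective on a set $V' \subseteq V$ with $|V'| \geq |V|/2$.
Write $a = (u, v)$ with $u \in \{0,1\}^{n-N}$ and $v \in \{0,1\}^N$, and put
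\[
  F(u, v) = (-1)^{\langle u, \widetilde H(v) \rangle} .
\]
This function has a circuit of size $\cO(s + n^2)$.

\medskip
\noindent
\textbf{Step 2: the Fourier transform of the derivatives.}\quad
Let $\varphi$ reproduce $F$, and let
$e(x, v) = \E_u (\partial_{(u,v)} \varphi(x) - F(u,v))^2$.
For every $v$, the integral of $e(\cdot, v)$ against $\mu$ is at most $1/16$.
Hence there is a point $x^*$ at which the mean of $e(x^*, \cdot)$ over $\{0,1\}^N$ and its mean over
$V'$ add up to at most $1/8$. Put $T(a) = \partial_a \varphi(x^*)$ and
\[
  Q(y, v) = \E_u (-1)^{\langle u, y \rangle} T(u, v), \qquad
  W(y) = \sum_v Q(y, v)^2, \qquad y \in \{0,1\}^{n-N} .
\]
By Markov's inequality, $e(x^*, v) \leq 1/4$ for at least half of the strings $v \in V'$. For them,
\[
  Q(\widetilde H(v), v) = \E_u F(u,v)\, T(u,v) \geq 1 - e(x^*, v)^{1/2} \geq 1/2 .
\]
Parseval's identity gives $\sum_y W(y) = \sum_v \E_u T(u,v)^2 \leq (1 + 8^{-1/2})^2\, 2^N \leq 2^{N+1}$.
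So $W(y) > 16(N+1)$ for at most $|V|/8$ strings $y$.
Since $\widetilde H$ is injective on $V'$, the set
\[
  V'' = \big\{ v \in V' : Q(\widetilde H(v), v) \geq 1/2, \;\; W(\widetilde H(v)) \leq 16(N+1) \big\}
\]
has at least $|V|/4 - |V|/8 = |V|/8$ elements.

For $z \in \{0,1\}^N$ define
\[
  \widehat Q(y, z) = \sum_v (-1)^{\langle v, z \rangle} Q(y, v)
  = 2^{N-n} \sum_a (-1)^{\langle a, (y,z) \rangle} \partial_a \varphi(x^*) .
\]
Split the string $(y, z)$ into blocks $\zeta_1, \dots, \zeta_m$.
Let $\chi_i \in \R^d$ have the entries $(-1)^{\langle a_i, \zeta_i \rangle}$ in block $i$ and zeros
elsewhere.
The character factors over the blocks, so the last sum is exactly the directional derivative in
Lemma \ref{lem:autodiff}.
Thus a circuit of size $4^m (S \log B)^C$ computes $\widehat Q(y, z)$ within $1/8$.

\medskip
\noindent
\textbf{Step 3: decoding.}\quad
Let $v \in V''$ and $y = \widetilde H(v)$.
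We recover $v$ from $y$ by the algorithm of \citet{GL89}, in its pairwise independent form.
Let $q$ be the least integer with $2^q - 1 \geq 512 N(N+1)$, and let
$Z \in \mathbb F_2^{N \times q}$ be uniform.
For $i \in [N]$ let $\mathbf e_i$ be the $i$-th basis vector of $\mathbb F_2^N$, and put
\[
  X_i = \frac{1}{2^q - 1} \sum_{b \in \mathbb F_2^q \setminus \{0\}}
        (-1)^{\langle Z^\top v, b \rangle}\, \widehat Q(y, Zb + \mathbf e_i) .
\]
The vectors $Zb$ are uniform and pairwise independent.
Each summand has mean $(-1)^{v_i} Q(y, v)$ and second moment $W(y)$.
So the variance of $X_i$ is at most $1/(32N)$.
By Chebyshev's inequality, with probability at least $1/2$ all $X_i$ are within $1/4$ of their means.
In that case $X_i$ has the sign $(-1)^{v_i}$, even when $\widehat Q$ is computed with error $1/8$.
The formula for $X_i$ involves $v$ only through $Z^\top v \in \mathbb F_2^q$.
Trying all $2^q \lesssim N^2$ values of this vector, we obtain a list of strings that contains $v$
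with probability at least $1/2$.

\medskip
\noindent
\textbf{Step 4: the inverter.}\quad
On input $y_0$, choose a uniform $w \in \{0,1\}^j$ and run Step 3 with $y = (y_0, w, 0)$.
Return a member of the list that $H$ maps to $y_0$, if there is one.
Let $y_0$ be the image of a uniform string.
For each $v \in V''$, the event $y = \widetilde H(v)$ has probability at least
$2^{j-1-N} \cdot 2^{-j} = 2^{-N-1}$, and these events are disjoint.
So the probability of success is at least $|V''|\, 2^{-N-2} \geq 1/(32(N+1))$.
Some fixed choice of $w$ and $Z$ does at least as well.
The resulting circuit evaluates $\widehat Q$ at $\cO(N^3)$ points and $H$ at $\cO(N^2)$ points.
Since $N \leq S$, it has the stated size.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:owf}]
Apply Lemma \ref{lem:invert} to $H = H_N$.
The circuits of $H$ and $F$ have size $n^{\cO(1)} \leq d^{\cO(1)}$, so $(i)$ follows from
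Lemma \ref{lem:values}.
Choose $k_0 \geq 24/\gamma$ so large that, for all $n \geq k_0$, the hardness of $H_N$ applies,
$N \geq n/4$ and $32(N+1) \leq N^2$.
If $\varphi$ reproduces $F$, then $4^m (sS \log B)^C \geq 2^{\gamma n/4}$.
Here $4^m \leq 2^{\gamma n/12}$ and $s \leq d^{\cO(1)} \leq S^{\cO(1)}$.
Hence $S \log B \geq 2^{c_0 n} = (d/m)^{c_0 m}$ for some $c_0 > 0$.
\end{proof}

When $\widetilde H$ is a permutation, $F$ is a bent function of Maiorana--McFarland type
\citep{McFarland73}, and it is classical that its Fourier transform involves the inverse permutation.
Weaker assumptions give weaker gaps.
If inversion requires size $2^{N^\gamma}$ for some $\gamma > 1/2$, then Lemma \ref{lem:invert} with
$m = k$ gives the superpolynomial bound $S \log B \geq \exp(\Omega(\log^{2\gamma} d))$.
Removing the assumption altogether appears difficult.
The polynomials $P_F$ belong to the class $\mathsf{VNP}$ of \citet{Valiant79}, and by
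Lemma \ref{lem:prod} arithmetic circuits of polynomial size give networks of polynomial size.
So an unconditional superpolynomial bound on $S$ would separate $\mathsf{VP}$ from $\mathsf{VNP}$
over $\R$.

\subsection{Networks of bounded depth}
\label{sub:depth}

We now choose blocks of unequal lengths.
Let $m \geq 2$ and $k \geq 12m^2$ be integers, let $\theta = (\sqrt5 - 1)/2$, and let $\{\cdot\}$
denote the fractional part. Put
\[
  s_j = \lfloor k \{j\theta\} \rfloor \;\; (0 \leq j < m), \qquad s_m = 0, \qquad
  w_j = s_j - s_{j-1}, \qquad w(J) = \sum_{j \in J} w_j .
\]
For $j < m$, the number $w_j$ is within $1$ of $k(\theta + \Z)$.
So Lemma \ref{lem:golden}(i) gives
\begin{equation}
\label{eq:bias}
  |w(J)| \geq \frac{k}{3|J|} - |J| \geq \frac{k}{4|J|}
  \quad \text{for all non-empty } J \subseteq [m-1] .
\end{equation}
In particular, all $w_j$ are non-zero, including $w_m = -w([m-1])$.
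Take the block lengths $n_j = |w_j|$.
Since $n_1 \geq k/2$ and $n_j \leq k$, we have $2^{k/2} \leq d \leq 2^{2k}$.
Let $u$ be the concatenation of the blocks with $w_j > 0$, and let $v$ be the concatenation of the
others. Both have length $N = n/2$, because $w([m]) = 0$.
Put $F(a) = (-1)^{\langle u, v \rangle}$.
By Lemma \ref{lem:values}, three hidden layers and $\cO(d^3 \eps^{-2} \log(d/\eps))$ weights suffice
for the values of $P_F$.

\begin{Th}[the cost of derivatives at bounded depth]
\label{th:depth}
Let $F$ be as above, let $1 \leq D \leq m$, and put $\kappa = m^{1/(2^D - 1)}$.
\begin{itemize}
\item[(i)] Let $\varphi$ be a network with at most $D$ hidden layers, arbitrary real weights and an
arbitrary activation of class $C^m$.
If $\varphi$ reproduces $F$, then its size is at least $d^{\kappa/18}$.
\item[(ii)] For every $\eps > 0$ there is a GELU network $\varphi$ with $D$ hidden layers and size at
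most $d^{C\kappa}$ such that $\|\varphi - P_F\|_{W^{m,\infty}(\Sigma)} \leq \eps$.
\end{itemize}
\end{Th}

\begin{proof}
\textbf{Step 1: the derivatives form a matrix of high rank.}\quad
Let $\varphi$ reproduce $F$.
There is a point $x^*$ with $\E_a (\partial_a \varphi(x^*) - F(a))^2 \leq 1/16$.
For $I \subseteq [m]$ let $\mathcal E_I = \bigotimes_{i \in I} \R^{2^{n_i}}$.
For a function $y$, let $\nabla_I y \in \mathcal E_I$ be the tensor of its partial derivatives at
$x^*$ with one differentiation in each block $i \in I$.
We regard elements of $\mathcal E_{[m]}$ as matrices with rows $u$ and columns $v$.
Then $F$ is a Hadamard matrix, and all its singular values equal $2^{N/2}$.
By the Eckart--Young theorem, its squared Frobenius distance to a matrix of rank $\varrho$ is at least
$(2^N - \varrho) 2^N$. Therefore
\begin{equation}
\label{eq:rank}
  \operatorname{rank} \nabla_{[m]} \varphi \geq 2^{N-1} .
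\end{equation}

\medskip
\noindent
\textbf{Step 2: decomposing the derivatives.}\quad
Fix $\kappa' \in (1, \kappa)$, and put $t_0 = 1$ and $t_l = \kappa' t_{l-1}^2$.
Then $t_D = (\kappa')^{2^D - 1} < m$.
For a neuron $y = \sigma(z)$, the Fa\`a di Bruno formula reads
\begin{equation}
\label{eq:faa}
  \nabla_I y = \sum_\pi \sigma^{(|\pi|)}(z(x^*))\, T_{y,\pi}, \qquad
  T_{y,\pi} = \bigotimes_{J \in \pi} \nabla_J z,
\end{equation}
where $\pi$ runs over the partitions of $I$.
If $y$ lies in layer $l$, call the triple $(y, I, \pi)$ \emph{critical} when $|I| > t_l$ and every part
of $\pi$ has at most $t_{l-1}$ elements.
Let $\mathcal V_I \subseteq \mathcal E_I$ be the sum of the subspaces
$T_{y,\pi} \otimes \mathcal E_{I \setminus I'}$ over all critical triples $(y, I', \pi)$ with
$I' \subseteq I$.

We claim that $\nabla_I y \in \mathcal V_I$ whenever $y$ lies in layer $l$ and $|I| > t_l$.
For the input layer $l = 0$ this tensor is zero.
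For $l \geq 1$, the critical terms of \eqref{eq:faa} belong to $\mathcal V_I$ by definition.
Any other term has a part $J$ with $|J| > t_{l-1}$.
Then $\nabla_J z \in \mathcal V_J$ by induction, and the term belongs to
$\mathcal V_J \otimes \mathcal E_{I \setminus J} \subseteq \mathcal V_I$.
This proves the claim.
It follows that $\nabla_{[m]} \varphi$ is a sum of tensors $T_{y,\pi} \otimes T'$, one for each critical
triple.
If $U$ hidden neurons affect the output, there are at most $U(m+1)^m$ such triples.

\medskip
\noindent
\textbf{Step 3: each term has low rank.}\quad
Up to the order of rows and columns, the matrix of $T_{y,\pi} \otimes T'$ is a Kronecker product, with
one factor for each $J \in \pi$ and one for $T'$.
The smaller side of the factor on a set $J$ has length $2^{(n(J) - |w(J)|)/2}$, where
$n(J) = \sum_{j \in J} n_j$.
Hence the rank is at most $2^{N - \frac12 \sum_{J \in \pi} |w(J)|}$.
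A critical partition in layer $l$ has more than $\kappa' t_{l-1}$ parts, and at least
$(\kappa' - 1) t_{l-1}$ of them do not contain $m$.
By \eqref{eq:bias}, $\sum_{J \in \pi} |w(J)| \geq (\kappa' - 1)k/4$.
Comparing with \eqref{eq:rank} and letting $\kappa'$ tend to $\kappa$, we get
\[
  U \geq \tfrac12 (m+1)^{-m}\, 2^{(\kappa - 1)k/8} \geq 2^{(\kappa - 2)k/8},
\]
because $2(m+1)^m \leq 2^{m^2 + 1} \leq 2^{k/8}$.
For $\kappa \geq 18$ the size is therefore at least $d^{(\kappa - 2)/16} \geq d^{\kappa/18}$.
For $\kappa < 18$ it is at least $d$. This proves $(i)$.

\medskip
\noindent
\textbf{Step 4: the upper bound.}\quad
Read the blocks of $a$ in order, and keep in a queue the bits of $u$ whose partners in $v$ have not yet
been read. After $j$ blocks the queue holds $s_j$ bits.
If $w_j > 0$, block $a_j$ is appended to the queue.
Otherwise the $n_j$ oldest bits $b$ are removed, and they contribute the sign
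$(-1)^{\langle b, a_j \rangle}$.
Thus $P_F = M_1 \cdots M_m$, where $M_j$ is a $2^{s_{j-1}} \times 2^{s_j}$ matrix of linear forms.
Its entry for a pair of queue contents is the signed sum of the variables $x_{j,a_j}$ that cause this
transition.

Now let $t_0 = 1$ and $t_l = \kappa t_{l-1}^2$, so that $t_D = m$.
We cut an interval $(i, j] \subseteq (0, m]$ of length at most $t_l$ into intervals of length at most
$t = t_{l-1}$.
Put $q = \lfloor (t+1)/2 \rfloor \geq t/3$.
Divide $i+1, \dots, j-1$ into runs of $q$ consecutive integers, leaving fewer than $q$ at the end.
By Lemma \ref{lem:golden}(ii), each run contains a point $c$ with $s_c \leq 6k/q$. Cut at these points.
The pieces have length at most $2q - 1 \leq t$, and the sum of $s_c$ over the cuts is at most
$6k t_l / q^2 \leq 54 \kappa k$.
So every entry of $M_{i+1} \cdots M_j$ is a sum of at most $2^{54\kappa k}$ products of entries of the
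matrices that correspond to the pieces.

Starting from $(0, m]$ and cutting $D$ times, we obtain a scheme of depth $D$ for $P_F$.
Each layer has at most $m$ intervals, each matrix has at most $2^{2k}$ entries, and each gate is a
product of at most $m$ factors.
Replace the gates by the networks of Lemma \ref{lem:prod}.
Every hidden layer then has at most $m 2^m 2^{56\kappa k} \leq d^{C\kappa}$ neurons, so the size is at
most $d^{C\kappa}$.
By Lemma \ref{lem:stab}, the error in $W^{m,\infty}(\Sigma)$ can be made arbitrarily small.
\end{proof}

The rank method is due to \citet{NW97}.
Blocks of unequal lengths with a badly approximable ratio, and the resulting exponent
$m^{1/(2^D-1)}$, come from the lower bounds and the depth hierarchy of \citet{LST21} for
set-multilinear circuits.
The proof above carries their argument over to arbitrary smooth activations and constant accuracy,
for a target whose values need only three hidden layers.
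The exponent of $d$ in Theorem \ref{th:depth} stays bounded as $m$ grows exactly when
$D \geq \log_2 \log m - \cO(1)$.

\begin{thebibliography}{99}
\small

\bibitem[Belomestny et~al.(2023)]{BNPS23}
D.~Belomestny, A.~Naumov, N.~Puchkin, and S.~Samsonov.
Simultaneous approximation of a smooth function and its derivatives by deep neural networks with
piecewise-polynomial activations. \emph{Neural Networks}, 161, 2023.

\bibitem[De~Ryck et~al.(2021)]{DLM21}
T.~De~Ryck, S.~Lanthaler, and S.~Mishra.
On the approximation of functions by tanh neural networks. \emph{Neural Networks}, 143, 2021.

\bibitem[De~Ryck and Mishra(2022)]{DM22}
T.~De~Ryck and S.~Mishra.
Generic bounds on the approximation error for physics-informed (and) operator learning.
In \emph{NeurIPS}, 2022.

\bibitem[Goldreich and Levin(1989)]{GL89}
O.~Goldreich and L.~A. Levin. A hard-core predicate for all one-way functions. In \emph{STOC}, 1989.

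\bibitem[G\"uhring and Raslan(2021)]{GR21}
I.~G\"uhring and M.~Raslan.
Approximation rates for neural networks with encodable weights in smoothness spaces.
\emph{Neural Networks}, 134, 2021.

\bibitem[H{\aa}stad et~al.(1999)]{HILL99}
J.~H{\aa}stad, R.~Impagliazzo, L.~A. Levin, and M.~Luby.
A pseudorandom generator from any one-way function. \emph{SIAM Journal on Computing}, 28, 1999.

\bibitem[Hon and Yang(2022)]{HY22}
S.~Hon and H.~Yang.
Simultaneous neural network approximation for smooth functions. \emph{Neural Networks}, 154, 2022.

\bibitem[Limaye et~al.(2021)]{LST21}
N.~Limaye, S.~Srinivasan, and S.~Tavenas.
Superpolynomial lower bounds against low-depth algebraic circuits. In \emph{FOCS}, 2021.

\bibitem[Lin et~al.(2017)]{LTR17}
H.~W. Lin, M.~Tegmark, and D.~Rolnick.
Why does deep and cheap learning work so well? \emph{Journal of Statistical Physics}, 168, 2017.

\bibitem[McFarland(1973)]{McFarland73}
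R.~L. McFarland. A family of difference sets in non-cyclic groups.
\emph{Journal of Combinatorial Theory, Series A}, 15, 1973.

\bibitem[Nisan and Wigderson(1997)]{NW97}
N.~Nisan and A.~Wigderson.
Lower bounds on arithmetic circuits via partial derivatives. \emph{Computational Complexity}, 6, 1997.

\bibitem[Ostrand(1965)]{Ostrand65}
P.~A. Ostrand. Dimension of metric spaces and Hilbert's problem 13.
\emph{Bulletin of the American Mathematical Society}, 71, 1965.

\bibitem[Ren et~al.(2026)]{RWL26}
Y.~Ren, Z.~Wang, and J.~D. Lee.
Algorithmic separation between constant-depth and logarithmic-depth neural networks.
arXiv:2607.25200, 2026.

\bibitem[Rolnick and Tegmark(2018)]{RT18}
D.~Rolnick and M.~Tegmark.
The power of deeper networks for expressing natural functions. In \emph{ICLR}, 2018.

\bibitem[Telgarsky(2016)]{Telgarsky16}
M.~Telgarsky. Benefits of depth in neural networks. In \emph{COLT}, 2016.

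\bibitem[Valiant(1979)]{Valiant79}
L.~G. Valiant. Completeness classes in algebra. In \emph{STOC}, 1979.

\bibitem[Vardi et~al.(2021)]{VRPS21}
G.~Vardi, D.~Reichman, T.~Pitassi, and O.~Shamir.
Size and depth separation in approximating benign functions with neural networks.
In \emph{COLT}, 2021.

\bibitem[Yakovlev and Puchkin(2025)]{YP25}
K.~Yakovlev and N.~Puchkin.
Approximation capabilities of feedforward neural networks with GELU activations.
arXiv preprint, December 2025.

\bibitem[Yang and He(2025)]{YH25}
Y.~Yang and J.~He.
Deep neural networks with general activations: super-convergence in Sobolev norms.
arXiv:2508.05141, 2025.

\bibitem[Zhang et~al.(2024)]{ZLZ24}
S.~Zhang, J.~Lu, and H.~Zhao.
Deep network approximation: beyond ReLU to diverse activation functions.
\emph{Journal of Machine Learning Research}, 25, 2024.

\end{thebibliography}

\appendix

\section{Deferred proofs}
\label{app:deferred}

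\subsection{Completion of the proof of Theorem \ref{th:transfer}}
\label{app:realize}

We keep the notation of Subsection \ref{sub:transfer} and put $\cL = \log(dSB/\eps)$ and
$L_* = L + \ell$. Here the constants hidden in $\lesssim$ depend on $r$.
We write $\sigma_\alpha(t) = \gelu(\alpha t)/\alpha$.
Note that for $x \in \Omega$ the function $\Lambda$ is evaluated only on $[0, 1 + 3h] \subset [0, 2)$.

\medskip
\noindent
\textbf{Step 1: a smooth sawtooth.}\quad
We compose sawtooth functions as in \citet{Telgarsky16}.
Let $M = \lceil (2/h)^{1/\ell} \rceil \leq 4\eps^{-1/\ell}$ and $K = M^\ell$. The function
\[
  Z(s) = Ms + 2M \sum_{i=1}^{M-1} (-1)^i\, \relu(s - i/M)
\]
is $M$-Lipschitz on $\R$, and its $j$-th iterate $Z^{\circ j}$ equals $\dist(M^j s, 2\Z)$ on $[0,1]$.
So $\Lambda(t) = h Z^{\circ \ell}(s)$ for $t \in [0,2]$ and $s = t/(Kh)$.
Storing each iterate in an identity node, we get a scheme of depth $2\ell$ with $\cO(\ell M)$ non-zero
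coefficients.
Let $\widetilde\Lambda$ be its output after $\relu$ is replaced by $\sigma_\alpha$.
By Lemma \ref{lem:gelu}(ii), $|\widetilde\Lambda - \Lambda| \leq 2\ell M^{\ell+1}/\alpha$ on $[0,2]$.
If $\dist(t, h\Z) \geq \tau$, then for $j < \ell$ the arguments of the ReLU gates satisfy
\[
  |Z^{\circ j}(s) - i/M| \geq M^j \dist(s, M^{-j-1}\Z) \geq \dist(s, K^{-1}\Z) \geq \tau/(Kh) .
\]
At such points Lemmas \ref{lem:gelu}(iii) and \ref{lem:stab} apply with
$\log \Gamma \lesssim L_* \cL$.
Hence for every $\eta \in (0, \tau)$ there is $\alpha$ with
$\log \alpha \lesssim \log(1/\eta) + L_*^2 \cL$ such that, for $t \in [0,2)$,
\begin{equation}
\label{eq:saw}
  |(\widetilde\Lambda - \Lambda)(t)| \leq \eta, \qquad
  \max_{k \leq r} |(\widetilde\Lambda - \Lambda)^{(k)}(t)| \leq \eta
  \;\; \text{if } \dist(t, h\Z) \geq \tau .
\end{equation}

\medskip
\noindent
\textbf{Step 2: replacing the sawtooth.}\quad
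The definition of $\varphi^*$ is a scheme of depth at most $L + C$ with the inputs $x_i$,
$\Lambda(x_i + o_{j,i})$ and $\Lambda(x_i + o_{j,i} + \tau)$.
Its gates are GELU, $\beta$ and products of at most $r + 1$ factors.
Its coefficients and the values of its nodes on $\Omega$ are at most $\exp(C_r L_* \cL)$ in absolute
value.
Let $\widetilde\varphi$ be its output after $\Lambda$ is replaced by $\widetilde\Lambda$.

Fix an interior point $x$ of $\Omega$.
If $\dist(x_i + o_{j,i}, h\Z) < 2\tau$, then by the first bound in \eqref{eq:saw} the quantity
$b(x_i + o_{j,i})$ equals $1$ near $x$, both before and after the replacement.
In both cases $\psi_j$ vanishes near $x$.
Substitute the constant $1$ for these quantities, and delete the terms $\psi_j p_j$ for which $j$ is
not safe. This changes neither $\varphi^*$ nor $\widetilde\varphi$ near $x$.
The remaining scheme evaluates $\Lambda$ only at distance at least $\tau$ from $h\Z$.
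By \eqref{eq:saw} and Lemma \ref{lem:stab}, there is $\eta$, independent of $x$, with
$\log(1/\eta) \lesssim L_*^2 \cL$ and $\|\widetilde\varphi - \varphi^*\|_{W^{r,\infty}(\Omega)} \leq \eps$.

\medskip
\noindent
\textbf{Step 3: replacing the gates.}\quad
The function $\widetilde\varphi$ is the output of a scheme of depth at most $L + 2\ell + C$ with the
inputs $x_i$ and the same kinds of gates.
We count its nodes and non-zero coefficients.
The sawtooth functions contribute $\cO(d^2 \ell M)$.
The partition of unity, the maps $z_j$ and the identity nodes contribute $\cO(d^2 L_*)$.
There are at most $C_r d^r$ copies of $g$, each contributing $\cO(S)$, and at most $C_r d^r$ final
products, each contributing $C_r$.
Since $r \geq 2$ and $L \leq S$, the total is at most $C_r d^r (S + \ell M)$.

This scheme satisfies the assumptions of Lemma \ref{lem:stab} at every point of $\Omega$ with
$\log \Gamma \lesssim L_*^2 \cL$.
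Replace the products and the gates $\beta$ by the networks of Lemmas \ref{lem:prod} and
\ref{lem:power}, with accuracy $\exp(-C_r L_*^3 \cL)$.
The output changes by at most $\eps$ in $W^{r,\infty}(\Omega)$.
The networks for $\beta$ have two hidden layers, but $\beta$ occurs in only three layers of the scheme,
and there we pad the other gates with identity nodes.
Each node is replaced by at most $C_r$ neurons.
So, after adjacent affine maps are merged, we obtain a GELU network with configuration
\eqref{eq:cfg}. \qed

\subsection{Proof of Corollary \ref{co:global}}
\label{app:global}

Let $\varphi_0$ be the network from Theorem \ref{th:transfer}, so that
$\|\varphi_0\|_{W^{r,\infty}([0,1]^d)} \leq C_r d^{Cr}$. The spline
\[
  \gamma(t) = \frac12 + \int_{1/2}^t \big(\beta(8s - 1) - \beta(8s - 6)\big)\, \mathrm ds
\]
is the identity on $[1/4, 3/4]$, takes values in $[1/8, 7/8]$, and is locally constant outside
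$[1/8, 7/8]$.
Let $c(t) = \sigma_\alpha(t + 1) - \sigma_\alpha(t - 2) - 1$ with $\alpha = C_r/\eps$.
By Lemma \ref{lem:gelu}, $c$ is uniformly within $\eps/16$ of the projection onto $[-1, 2]$, it is
within $\eps/16$ of the identity in $W^{r,\infty}([0,1])$, and $|c^{(k)}| \leq C_r \alpha^k$ on $\R$ for
$k \leq r$.
Hence $\gamma \circ c = \gamma$ outside $[0,1]$, and
$\|\gamma \circ c - \gamma\|_{W^{r,\infty}(\R)} \leq C_r \eps$.
By Lemma \ref{lem:power}, a network $\widetilde\gamma$ of size $C_r$ approximates $\gamma$ within
$\eps \alpha^{-r}/8$ in $W^{r,\infty}([-2, 3])$.
Then $\chi = \widetilde\gamma \circ c$ maps $\R$ into $[0,1]$ and satisfies
$\|\chi - \gamma\|_{W^{r,\infty}(\R)} \leq C_r \eps$.

Put $\varphi(x) = \varphi_0(\chi(x_1), \dots, \chi(x_d))$.
This changes only the constants in \eqref{eq:cfg}.
The chain rule gives $(ii)$, and hence $(i)$ for $k = r$.
For $k < r$, the chain rule and the mean value theorem give
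\[
  |\varphi - \varphi_0|_{W^{k,\infty}([1/4,\,3/4]^d)}
  \leq C_r d\, \eps\, \|\varphi_0\|_{W^{r,\infty}([0,1]^d)},
\]
which proves $(i)$. \qed

\subsection{Proof of Lemma \ref{lem:values}}
\label{app:values}

\textbf{Step 1: one sample.}\quad
Order the strings of each block, and let $c_{i,b}(x) = \sum_{b' \leq b} x_{i,b'}$.
For $x \in \Sigma$ and $\xi \in [0,1]^m$, let $A_i$ be the first string $b$ with $\xi_i < c_{i,b}(x)$.
Let $G^*(x, \xi) = F(A_1, \dots, A_m)$ if all $A_i$ exist, and let $G^*(x, \xi) = 0$ otherwise.
For a uniform $\xi$ we have $\E\, G^*(x, \xi) = P_F(x)$.

Put $\eta = \eps/(64d)$.
For fixed $\xi$ we build a ReLU network $G(\cdot, \xi)$ with values in $[-1, 1]$ that equals
$G^*(x, \xi)$ whenever $|c_{i,b}(x) - \xi_i| \geq \eta$ for all $i$ and $b$.
Its first hidden layer computes $(t_+ - (t - \eta)_+)/\eta$ at the $d$ points
$t = c_{i,b}(x) - \xi_i$.
Under the stated condition these are the indicators of the events $\xi_i < c_{i,b}(x)$.
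So the number $\mu$ of missing strings $A_i$, and the bits of the strings $A_i$ (taken to be zero for a
missing string), are affine functions of this layer.

A Boolean gate with inputs $b$ and $b'$ is an affine function of $b_+$, $b'_+$ and $(b + b' - 1)_+$.
We simulate the circuit one gate per layer and carry $\mu$ and all bits forward.
If $b$ is the output bit, so that $F = 1 - 2b$, we return $(1 - b - \mu)_+ - (b - \mu)_+$ clipped to
$[-1, 1]$.
This network has depth $\cO(s)$, size $\cO((d+s)^2)$ and weights at most $(d/\eps)^C$.

If $F = (-1)^{\langle u, v \rangle}$ with $u, v \in \{0,1\}^N$, we return instead
\[
  \psi\Big( \sum_{j=1}^N (u_j + v_j - 1)_+ + (N + 1)\mu_+ \Big) .
\]
Here $\psi$ is the piecewise linear function with knots $0, \dots, N+1$ such that $\psi(j) = (-1)^j$
for $0 \leq j \leq N$ and $\psi = 0$ on $[N+1, \infty)$.
This network has three hidden layers and size $\cO(d^2)$.

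\medskip
\noindent
\textbf{Step 2: averaging.}\quad
Let $\mathcal X = \Sigma \cap \eta\Z^d$, so that $|\mathcal X| \leq (1 + 1/\eta)^d$.
For $x' \in \mathcal X$, let $\mathcal B(x')$ be the set of $\xi$ such that
$|\xi_i - c_{i,b}(x')| \leq 2\eta$ for some $i$ and $b$. Its measure is at most $4d\eta$.
By Hoeffding's inequality and the union bound, there are points $\xi^1, \dots, \xi^T$, with
$T \lesssim d\eps^{-2} \log(d/\eps)$, on which the empirical means of $G^*(x', \cdot)$ and of the
indicator of $\mathcal B(x')$ are within $\eps/12$ of their expectations, for all $x' \in \mathcal X$.

Given $x \in \Sigma$, define $x' \in \mathcal X$ by rounding every $c_{i,b}(x)$ down to a multiple of
$\eta$. For $\xi \notin \mathcal B(x')$ we have $G(x, \xi) = G^*(x, \xi) = G^*(x', \xi)$.
In particular, $|P_F(x) - P_F(x')| \leq 8d\eta$. Therefore
\[
  \Big| \frac1T \sum_{t=1}^T G(x, \xi^t) - P_F(x) \Big|
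  \leq 2\Big(4d\eta + \frac{\eps}{12}\Big) + \frac{\eps}{12} + 8d\eta = \frac{\eps}{2} .
\]
It remains to apply Lemma \ref{lem:gelu}(iv) to this average with accuracy $\eps/2$. \qed

\subsection{Proof of Lemma \ref{lem:autodiff}}
\label{app:autodiff}

We use forward differentiation in the algebra
$\mathcal A = \R[t_1, \dots, t_m]/(t_1^2, \dots, t_m^2)$, which has dimension $2^m$.
The sum of the absolute values of the coefficients is a submultiplicative norm on $\mathcal A$.
Let $\rho$ be the largest power of two that does not exceed $(8SB)^{-L}/(4m)$.
For a function $y$, let $\bar y \in \mathcal A$ be the Taylor expansion of
$y(x^* + \rho \sum_i t_i \chi_i) - y(x^*)$.
The required derivative is $\rho^{-m}$ times the coefficient of $t_1 \cdots t_m$ in $\bar\varphi$.

The expansions of the input coordinates have norm at most $m\rho$.
An affine layer acts on expansions by its linear part, which is $SB$-Lipschitz for the maximum of the
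norms. For a neuron $y = \gelu(z)$ we have
\[
  \bar y = \sum_{j=1}^m c_j \bar z^{\,j}, \qquad c_j = \gelu^{(j)}(z(x^*))/j! .
\]
The numbers $c_j$ do not depend on $\chi_1, \dots, \chi_m$, and $|c_j| \leq 2$ by
Lemma \ref{lem:gelu}(i).
So this map fixes zero and is $8$-Lipschitz on the ball of radius $1/2$.
By the choice of $\rho$, all expansions in the network have norm at most $1/4$.

Let $\delta$ be a negative power of two.
Round the weights and the numbers $c_j$ towards zero to multiples of $\delta$, and build them into the
circuit. Round the coefficients of each computed $\bar y$ in the same way.
Each layer then adds an error of at most $C(S + 2^m)\delta$.
By induction, all errors are at most $CL(S + 2^m)(8SB)^L \delta$, provided that this number is at most
$1/4$. We make it at most $\rho^m/8$ with $\log(1/\delta) \lesssim mL\log(SB)$.
A product in $\mathcal A$ takes $3^m$ multiplications and at most as many additions, and all numbers
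have $(S \log B)^C$ bits because $m, L \leq S$.
There are at most $mS$ such products and at most $S$ scalar multiples to compute, which gives the
stated size. \qed

\section{Auxiliary results}
\label{app:aux}

\begin{Lem}[GELU and ReLU]
\label{lem:gelu}
Let $\alpha \geq 1$, $\sigma_\alpha(t) = \gelu(\alpha t)/\alpha$, $r \in \N$ and $\delta \in (0, 1]$.
\begin{itemize}
\item[(i)] $|\gelu^{(j)}| \leq 2\,j!$ on $\R$ for all $j \geq 1$.
\item[(ii)] $|\sigma_\alpha - \relu| \leq 1/\alpha$ on $\R$.
\item[(iii)] $\|\sigma_\alpha - \relu\|_{W^{r,\infty}(\{|t| \geq \delta\})} \leq C_r \delta^{-r}/\alpha$.
\item[(iv)] A ReLU network of depth $L$ and size $S$ with weights in $[-B, B]$ is uniformly within
$\delta$ of a network in $\NN(L, S, B')$ with $\log B' \lesssim L \log(SB/\delta)$.
\end{itemize}
\end{Lem}

\begin{proof}
By \citet[Lemma B.2]{YP25}, $|\gelu'| \leq 1 + (2\pi)^{-1/2}$ and
$|\gelu^{(j)}| \leq (j+1)\sqrt{(j-2)!/(2\pi)}$ for $j \geq 2$. This gives $(i)$.
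We have $\sigma_\alpha(t) - t_+ = E(\alpha t)/\alpha$, where $E(s) = -|s|\,\Phi(-|s|)$.
Here $|E| \leq 1$, and on each open half-line all derivatives of $E$ are bounded and decay faster than
any power of $|s|$. This gives $(ii)$ and $(iii)$.
By $(ii)$, replacing $\relu$ with $\sigma_\alpha$ changes the output of a network by at most
$L(SB)^L/\alpha$, which proves $(iv)$.
\end{proof}

The next lemma is a variant of the construction of \citet{LTR17}.

\begin{Lem}[products]
\label{lem:prod}
Let $q, r \in \N$, $K \geq 1$ and $\eta \in (0,1)$.
There is a GELU network with one hidden layer of $2^q$ neurons that approximates $z_1 \cdots z_q$
within $\eta$ in $W^{r,\infty}([-K, K]^q)$ and has $\log B \leq C_{q,r} \log(K/\eta)$.
\end{Lem}

\begin{proof}
Choose $b$ with $\gelu^{(q)}(b) \neq 0$. For $\delta \in (0,1)$,
\[
  \sum_{J \subseteq [q]} (-1)^{q - |J|}\, \gelu\Big(b + \delta \sum_{i \in J} z_i\Big)
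  = \delta^q z_1 \cdots z_q \int_{[0,1]^q} \gelu^{(q)}\big(b + \delta \langle t, z \rangle\big)\, \mathrm dt .
\]
By Lemma \ref{lem:gelu}(i), the integral is within $C_{q,r} K\delta$ of $\gelu^{(q)}(b)$ in
$W^{r,\infty}([-K,K]^q)$.
Divide by $\delta^q \gelu^{(q)}(b)$ and take $\delta = \eta/(C_{q,r} K^{q+1})$.
\end{proof}

\begin{Lem}[stability of schemes]
\label{lem:stab}
Let $r \in \N$ and $\Gamma \geq 2$, and fix a point $x$.
Consider a scheme of depth $D \geq 1$ whose gates have at most $r + 2$ arguments. Assume that
\begin{itemize}
\item the linear part of each affine function has $\ell_1$-norm at most $\Gamma$;
\item the derivatives of orders $1, \dots, r$ of the inputs at $x$ are bounded by $\Gamma$;
\item each gate has $W^{r+1,\infty}$-norm at most $\Gamma$ on the cube of radius $1/\Gamma$ centred at
the value of its argument at $x$.
\end{itemize}
Perturb each input by a function whose derivatives of orders $0, \dots, r$ at $x$ are bounded by $\eta$.
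Perturb each gate by a $C^r$ function of $W^{r,\infty}$-norm at most $\eta$ on its cube.
If $\eta \leq \Gamma^{-C_r D}$, then the derivatives of orders $0, \dots, r$ of the output at $x$
change by at most $\Gamma^{C_r D} \eta$.
\end{Lem}

\begin{proof}
Let $\Theta = C_r \Gamma^2$ with a large constant, and let $\eta \leq \Theta^{-D-2}$.
Mark perturbed quantities with a tilde.
We show that every node $y$ of layer $l$ satisfies, at the point $x$,
\[
  |\partial^\bk y| \leq \Theta^{|\bk|(l+1)} \;\; (1 \leq |\bk| \leq r), \qquad
  |\partial^\bk (\widetilde y - y)| \leq \eta\, \Theta^{(|\bk|+1)(l+1)} \;\; (0 \leq |\bk| \leq r) .
\]
This holds for $l = 0$. Suppose that it holds for $l - 1$, and let $y = G(z)$ lie in layer $l$.
The coordinates of $z$ obey the bounds for layer $l - 1$ with an extra factor $\Gamma$.
In particular, $\|\widetilde z - z\|_\infty \leq \eta \Gamma \Theta^l \leq 1/\Gamma$.
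So the derivatives of order at most $r$ of $\widetilde G$ at $\widetilde z$ and of $G$ at $z$ differ by
at most $(r+3)\Gamma^2 \Theta^l \eta$.
By the chain rule, $\partial^\bk y$ is a sum of at most $C_r$ terms.
Each is a derivative of $G$ times at most $k = |\bk|$ derivatives of coordinates of $z$, whose orders
are positive and add up to $k$. Changing the factors one at a time, we obtain
\[
  |\partial^\bk y| \leq C_r \Gamma^{k+1} \Theta^{kl}, \qquad
  |\partial^\bk (\widetilde y - y)| \leq C_r \Gamma^{k+2} \Theta^{(k+1)l} \eta ,
\]
with constants that do not depend on $\Theta$.
This completes the induction. The output adds one more factor $\Gamma$.
\end{proof}

\begin{Lem}[truncated powers]
\label{lem:power}
Let $q \in \{r+1, r+2\}$, $K \geq 1$ and $\eta \in (0,1)$.
There is a GELU network with two hidden layers and size $C_r$ that approximates $t_+^q$ within $\eta$
in $W^{r,\infty}([-K,K])$ and has $\log B \leq C_r \log(K/\eta)$.
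\end{Lem}

\begin{proof}
With $E$ as in the proof of Lemma \ref{lem:gelu}, the function $E_q(s) = s^{q-1} E(s)$ has bounded
continuous derivatives up to order $q - 1 \geq r$.
Since $t^{q-1} \sigma_\alpha(t) - t_+^q = \alpha^{-q} E_q(\alpha t)$, this difference has
$W^{r,\infty}(\R)$-norm at most $\eta/2$ for $\alpha = C_r/\eta$.
The function $t^{q-1} \sigma_\alpha(t)$ is the output of a scheme of depth two with one GELU gate and
two products. It remains to apply Lemmas \ref{lem:prod} and \ref{lem:stab}.
\end{proof}

\begin{Lem}[the golden ratio]
\label{lem:golden}
Let $\theta = (\sqrt5 - 1)/2$ and $q \in \N$. Then
\begin{itemize}
\item[(i)] $\dist(q\theta, \Z) \geq 1/(3q)$;
\item[(ii)] any $q$ consecutive integers include an integer $j$ with $\{j\theta\} \leq 6/q$.
\end{itemize}
\end{Lem}

\begin{proof}
Let $p$ be the integer nearest to $q\theta$.
The number $p^2 + pq - q^2 = (p - q\theta)(p - q\theta + \sqrt5\,q)$ is a non-zero integer, and the
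second factor lies in $(0, 3q]$. This gives $(i)$.

The denominators of the convergents of $\theta$ are the Fibonacci numbers.
So there is a reduced fraction $p'/q'$ with $q/2 < q' \leq q$ and $|\theta - p'/q'| < 1/q'^2$.
If $q' \leq 2$, then $(ii)$ is trivial. Otherwise let $j_0$ be the first of the given integers.
Modulo $1$, the numbers $j_0\theta + ip'/q'$ with $0 \leq i < q'$ form a grid of step $1/q'$, so one of
them lies in $[1/q', 2/q')$.
It is within $1/q'$ of $(j_0 + i)\theta$, and therefore $\{(j_0 + i)\theta\} < 3/q' < 6/q$.
\end{proof}

\end{document}
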